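# Distributed Stochastic Bandits with Corrupted Commands Beyond the Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the distributed bandit model of Chang and Bloch, in which malfunctioning machines may pull an arm other than the one commanded. For Bernoulli rewards, they find that the regret grows essentially as $\sqrt n$. We determine its optimal order for arbitrary sub-Gaussian reward laws with a unique best arm, for fixed numbers of machines and arms, a known horizon, and a known number of honest machines. With known laws, the order is an explicit function $\beta(n)$. The square-root law holds if and only if some suboptimal arm has finite $\chi^2$-divergence from the best arm, and every exponent in $[0,1/2]$ occurs. With unknown laws, a known lower bound on the gaps, and likelihood-ratio level sets in a known class of VC dimension $d$, we achieve regret $O(d\beta(n)\log n)$. A lower bound shows that the factor $d$ is necessary for some classes, until the regret reaches $\sqrt n$.**

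## I. Introduction

A bandit player normally trusts that the arm it asks for is the arm that is pulled. Chang and Bloch [1] remove this assumption. Their agent controls $N$ identical machines, of which only $h$ execute commands faithfully, and selects $h$ machines at each of $n$ steps. For Bernoulli rewards, they give an algorithm with regret $O(\sqrt n\log^2 n)$ and show that the exponent $1/2$ cannot be lowered. As in covert communication, about $\sqrt n$ corruptions can be hidden in the noise.

With Bernoulli rewards, corrupting a command amounts to lowering a mean. In general, it is a more restricted operation, because a malfunctioning machine can only return mixtures of the laws of the existing arms. We determine how much the agent gains from this restriction. For sub-Gaussian laws with a unique best arm, and fixed numbers of machines and arms, the answer is governed by a *covert budget* $\beta(n)$.

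- With known laws, the optimal regret is $\Theta(\beta(n))$. Random defects already force the lower bound (Theorems 3 and 7).
- Up to constants, the possible rates are exactly the positive nondecreasing functions whose ratio to $\sqrt n$ is nonincreasing (Theorem 9). For two Gaussian arms, the exponent is $\min\{1/2,\sigma_0^2/\sigma_1^2\}$, where arm $0$ is the best.
- With unknown laws and a known lower bound on the gaps, the regret increases by a factor $O(d\log n)$ at most, provided that the level sets of the likelihood ratios lie in a known class of Vapnik–Chervonenkis (VC) dimension $d$. The factor $d$ cannot be removed in general (Theorems 4 and 8). Under a power-law tail condition, we also give a bound with no logarithm (Theorem 5).

**Literature Review.** Bandits with a budget of corruptions are studied in [2], [3] for rewards, in [4] for actions, and in [5] for several agents. Here no budget is imposed, and the selection rule has to enforce one. For bounded rewards, adversarial semi-bandit algorithms [6] already select machines with regret $O(\sqrt n)$. Our interest is in the rates below this one.

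The $\chi^2$-divergence governs the square-root law in covert communication [7], [8]. The closest statistical work is on sparse mixture detection [9]–[11], which tests an i.i.d. sample against a known null law. The exponents in our examples correspond to the detection boundaries of that literature, and our use of the Hellinger distance follows [11]. Our count tests are two-sample relatives of higher criticism [9]. The bandit problem differs in that the contamination is adaptive and the only reference data may come from a corrupted machine.

## II. Problem Formulation

**Distributed stochastic bandit model.** There are $N$ machines with arms $\mathcal K=\{0,\dots,K-1\}$, where $K\ge2$. Arm $k$ returns an independent reward with law $P_k$ on $\mathbb R$ and mean $\mu_k\in[0,1]$. Writing $\mathbb E_k$ for expectation under $P_k$, we assume that $\mathbb E_k e^{z(X-\mu_k)}\le e^{z^2/2}$ for all real $z$. The gaps $\Delta_k=\mu_0-\mu_k$, $k\ne0$, have minimum $\Delta_{\min}>0$.

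At each time $t\le n$, the agent selects a set $\mathcal S_t$ of $h$ machines. A selected machine $i$ computes a command $A_t^{(i)}$ from its own history and pulls arm $A_t^{(i)}+W_t^{(i)}\bmod K$. The agent sees the command and the reward $X_t^{(i)}$.

An unknown set $\mathcal I_h$ of $h\ge1$ machines is *honest*, meaning that $W_t^{(i)}=0$. The other $m=N-h\ge1$ machines are malfunctioning. They are *defective* if their $W_t^{(i)}$ are i.i.d., and *corrupted* if these are chosen adaptively. Our upper bounds allow corrupted machines to collude and to see the entire past and the current commands. Our lower bounds use only defective machines and hold even if commands are centralized.

**Regret.** The universal regret of a policy is
$$R_n=\sup_{\mathcal I_h,\ \text{attack}}\Big(nh\mu_0-\mathbb E\sum_{t\le n}\sum_{i\in\mathcal S_t}X_t^{(i)}\Big).$$
The expression in parentheses is the expected sum of the gaps of the arms pulled. It lies between $\Delta_{\min}\mathbb EC_n$ and $\mathbb EC_n$, where $C_n$ counts the pulls of suboptimal arms. All policies know $n,N,h,K$. Let $R_n^*$ be the infimum of $R_n$ over policies that also know the laws.

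**Notation.** The $p_k$ are densities of the $P_k$ with respect to a common measure, omitted from integrals. The symbol $\asymp$ denotes equality up to constant factors. We often generate rewards from *tapes*: each machine has an i.i.d. sequence for each arm, and a pull reads the next entry.

**Definition 1** (Covert budget)**.** *For $k\ne0$, let*
$$G_k(n,b)=\int\frac{(bp_k)^2}{np_0+bp_k},$$
*with $0/0=0$. Let $\beta_k(n)$ be the solution $b$ of $G_k(n,b)=1$, and set $\beta(n)=\max_{k\ne0}\beta_k(n)$.*

The solution exists and is unique because $G_k(n,\cdot)$ increases continuously and strictly from $0$ to $\infty$. By Cauchy–Schwarz, every set $B$ satisfies
$$G_k(n,b)\ge\frac{(bP_k(B))^2}{nP_0(B)+bP_k(B)}.\tag{1}$$

**Lemma 2.** *Write $\beta_k=\beta_k(n)$.*

*(a) We have $1\le\beta_k\le2\sqrt n$. As $n$ grows, $\beta_k$ is nondecreasing and $\beta_k/\sqrt n$ is nonincreasing.*

*(b) $G_k(n,b)/b$ is nondecreasing in $b$. Hence $\beta_k/b$ lies between $1$ and $1/G_k(n,b)$.*

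*(c) The function $f_k=\beta_kp_k/(np_0+\beta_kp_k)$ takes values in $[0,1]$, and*
$$\mathbb E_kf_k=1/\beta_k,\qquad\mathbb E_0f_k\le\beta_k/n,\qquad\mathbb E_0f_k^2\le1/n.$$

*Proof.* The bounds in (a) follow from $b^2/(n+b)\le G_k(n,b)\le b$. The monotonicity follows because $G_k$ is nonincreasing in $n$ and $G_k(z^2n,zb)\ge G_k(n,b)$ for $z\ge1$. Part (b) holds for the integrand. The identity in (c) is the definition of $\beta_k$. For the two inequalities, integrate $np_0f_k\le\beta_kp_k$ against $1$ and against $f_k$. □

**Remark 1** (Meaning of the budget)**.** *If samples of $P_0$ and $P_k$ are mixed in proportions $n:\beta_k$, then $f_k(x)$ is the posterior probability that $x$ came from $P_k$. Flagging each sample with this probability catches, on average, one of $\beta_k$ corrupted samples.*

## III. Regret Upper Bounds

### A. Known Reward Laws

Let $F=K^{-1}\sum_{k\ne0}f_k$, and define the score of a reward $x$ by
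$$Z(x)=\begin{cases}F(x)-\mathbb E_0F&\text{if }\beta(n)^2\le n/(2K),\\(\mu_0-x)/\sqrt n&\text{otherwise.}\end{cases}$$

> **Algorithm 1.** Every command is $0$. Let $S_i(t)$ be the total score of the rewards of machine $i$ up to time $t$. At time $t$, select the $h$ machines with the smallest $S_i(t-1)$.

**Theorem 3.** *Algorithm 1 satisfies $R_n\le4Km(\sqrt h+1)\beta(n)$.*

*Proof.* In both cases,
$$\mathbb E_0Z=0,\qquad\mathbb E_0Z^2\le\frac1n,\qquad\mathbb E_kZ\ge\frac{\Delta_k}{2K\beta(n)}\quad(k\ne0).\tag{2}$$
In the first case this follows from Lemma 2(c), which gives $\mathbb E_kZ\ge1/(K\beta(n))-\beta(n)/n$. In the second, $\mathbb E_kZ=\Delta_k/\sqrt n$.

The scores of honest machines are martingales. By Doob's inequality, $M=\max_{j\in\mathcal I_h}\max_{0\le t\le n}S_j(t)$ satisfies $\mathbb EM\le2\sqrt h$.

Whenever a malfunctioning machine $i$ is selected, some honest machine is not, so $S_i(t-1)\le M$. Hence $S_i(n)\le M+Z_i^*$, where $Z_i^*$ is the largest absolute score of a reward of machine $i$, or $0$ if there is none. In the first case, $Z_i^*\le1$. In the second, $\mathbb E_kZ^2\le2/n$ for every $k$, so $\mathbb EZ_i^*\le\sqrt2$.

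Thus $\mathbb ES_i(n)\le2\sqrt h+2$. By (2), machine $i$ contributes at most $2K\beta(n)\mathbb ES_i(n)$ to the regret. □

### B. Unknown Reward Laws

The agent now knows a number $\Delta\in(0,\Delta_{\min}]$, but not the laws. It keeps a set of *active* machines and samples them in *rounds*. A round arranges the $a\ge h$ active machines in a cycle and selects, in turn, the $a$ windows of $h$ consecutive machines. Each active machine therefore returns $h$ rewards per round.

Both algorithms below start with a *learning phase* of $K\lceil4\Delta^{-2}\log n\rceil$ rounds, with all machines active. Each machine commands the arms cyclically, and afterwards always commands the arm with the best observed mean. This phase uses $O(\Delta^{-2}\log n)$ pulls. By the sub-Gaussian tail bound, all honest machines choose arm $0$, except with probability at most $NK/n$. That event adds at most $hNK$ to the regret, so we assume that it does not occur.

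The later rewards of machine $i$ form its *record*. Let $\hat\mu_i(s)$ and $\hat P_{i,s}$ be the mean and the empirical law of its first $s$ entries.

Let $\mathcal V$ be a known class of sets of VC dimension at most $d\ge1$, satisfying the usual measurability conditions. We call the laws *$\mathcal V$-regular* if, for all $k\ne0$ and $x>0$, the set $\{p_k>xp_0\}$ belongs to $\mathcal V$ up to a $(P_0+P_k)$-null set. Intervals and their complements have $d=3$. They cover all Gaussian arms and all arms with monotone likelihood ratios. Set
$$\Lambda=4(d+2)\log(2n+1),\qquad u=\sqrt{K\Lambda},\qquad v=2u+4u/\Delta.$$

> **Algorithm 2.** Run the learning phase. After each later round, with $s$ the length of the active records:
> 1. Exclude every $i$ such that $\hat\mu_j(s)-\hat\mu_i(s)>2u/\sqrt s$ for some active $j$.
> 2. Exclude every remaining $i$ such that $\sqrt{s\hat P_{i,s}(B)}-\sqrt{s\hat P_{j,s}(B)}>v$ for some remaining $j$ and some $B\in\mathcal V$.
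>
> If fewer than $h$ machines remain, play arbitrarily.

**Outline of Algorithm 2.** When two machines disagree about the frequency of an event, the agent must decide which one to blame. A machine that passes the first test pulls arm $0$ almost always. It can therefore make an event significantly more frequent, but not significantly less frequent. The second test blames the machine with the excess.

**Theorem 4.** *For all $\mathcal V$-regular laws with $\Delta_{\min}\ge\Delta$ and all $n\ge2$, Algorithm 2 satisfies*
$$R_n=O\big(\Delta^{-2}d\,\beta(n)\log n\big),$$
*with a constant depending only on $N$ and $K$.*

*Proof.* We use the relative deviation inequalities of Vapnik and Chervonenkis [12, Theorem 5.1], combined with Sauer's lemma. They state that the empirical law $\hat Q$ of $s$ independent samples of $Q$ satisfies
$$|Q(B)-\hat Q(B)|\le\sqrt{\Lambda\max\{Q(B),\hat Q(B)\}/s}\quad\text{for all }B\in\mathcal V,$$
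except with probability at most $8(2s+1)^de^{-\Lambda/4}$. This bound implies $\big|\sqrt{sQ(B)}-\sqrt{s\hat Q(B)}\big|\le\sqrt\Lambda$.

Use fresh tapes after the learning phase. Except with probability at most $10NK/n$, every tape prefix of length $s\le n$ satisfies this bound and has a sum within $\sqrt{s\Lambda}$ of its expectation. The exceptional event contributes $O(1)$ to the regret, and we work outside it.

Suppose that the first $s$ entries of record $i$ include $s_k$ from arm $k$. Cauchy–Schwarz and the triangle inequality in $\mathbb R^K$ give, for all $B\in\mathcal V$,
$$\Big|s\hat\mu_i(s)-\sum_ks_k\mu_k\Big|\le u\sqrt s,\qquad\Big|\sqrt{s\hat P_{i,s}(B)}-\sqrt{\textstyle\sum_ks_kP_k(B)}\Big|\le u.\tag{3}$$

We show by induction on the rounds that honest machines stay active. They pass the first test by (3). Any machine that passes it has been compared with an honest one, so $\Delta(s-s_0)\le4u\sqrt s$. Consequently,
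$$\sqrt s-\sqrt{s_0}\le4u/\Delta.\tag{4}$$
Every remaining $j$ thus has $\sqrt{s\hat P_{j,s}(B)}\ge\sqrt{sP_0(B)}-4u/\Delta-u$. An honest $i$ has $\sqrt{s\hat P_{i,s}(B)}\le\sqrt{sP_0(B)}+u$, so it also passes the second test.

Now consider any machine that passes both tests. Comparing it with an honest machine and using (3) and (4), we obtain, for $k\ne0$ and $B\in\mathcal V$,
$$\sqrt{s_0P_0(B)+s_kP_k(B)}\le\sqrt{sP_0(B)}+v+2u\le\sqrt{s_0P_0(B)}+2v.$$
Squaring gives $s_kP_k(B)\le4v\sqrt{nP_0(B)}+4v^2$. By regularity, we may take $B=\{f_k>y\}$ and integrate over $y\in(0,1)$:
$$\frac{s_k}{\beta_k(n)}\le4v\int_0^1\sqrt{nP_0(f_k>y)}\,dy+4v^2.$$
The range $y\le n^{-1/2}$ contributes at most $1$ to the integral. By Cauchy–Schwarz and Lemma 2(c), the rest contributes at most
$$\big(n\mathbb E_0f_k^2\big)^{1/2}\Big(\int_{n^{-1/2}}^1\frac{dy}{2y}\Big)^{1/2}\le\tfrac12\sqrt{\log n}.$$
Hence $s_k=O(v^2\beta(n))$. A machine makes at most $h$ pulls after the last round that it survives. Summing over machines and arms completes the proof. □

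### C. Unknown Reward Laws with Power-Law Tails

Algorithm 2 pays a logarithm to make the exclusion of an honest machine very unlikely. The next algorithm tolerates such exclusions and keeps using the data of excluded machines to test the others. As in [13], the confidence level depends on $n/t$. Let $\lambda_t=\log(en/t)$, and let $\Gamma$ be a constant, specified below, that depends only on $N,K,\Delta$.

> **Algorithm 3.** After the learning phase, play successive *runs*, each starting with all machines active and all records empty. After a round in which the active records reach length $s$, exclude every active $i$ for which
> $$\hat\mu_i(s)<\hat\mu_j(t)-\Gamma\sqrt{\lambda_t/t}\quad\text{or}\quad\hat P_{i,s}(B)>\Gamma^3\big(\hat P_{j,t}(B)+\lambda_t/t\big)$$
> holds for some half-line $B$, some machine $j$ (active or not), and some positive multiple $t$ of $h$ not exceeding the length of record $j$. Start a new run when fewer than $h$ machines remain.

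**Theorem 5.** *If $\Delta_{\min}\ge\Delta$, Algorithm 3 has $R_n=O(\sqrt n)$. Suppose also that there are $\alpha\in(0,1/2)$ and $c_0>0$ such that, for every $k\ne0$ and $t\ge1$, some half-line $B_{k,t}$ satisfies*
$$P_0(B_{k,t})\le1/t,\qquad P_k(B_{k,t})\ge c_0t^{-\alpha}.\tag{5}$$
*Then $R_n=O(n^\alpha)$, although the algorithm knows neither $\alpha$ nor $c_0$.*

Give each run fresh tapes, and write $\hat Q_t$ for the empirical law of the first $t$ entries of a tape.

**Lemma 6.** *There are an absolute constant $c\ge1$ and a function $Y\ge1$ of the tapes of a run, with $\mathbb P(Y>x)\le cNKe^{-x}$ for $x\ge1$, such that the following hold for all $t\le n$, with $\xi_t=Y+\lambda_t$.*

*(i) On every tape, the sum of the first $t$ entries is within $c\sqrt{t\xi_t}$ of its expectation.*

*(ii) On every tape of arm $0$, all half-lines $B$ satisfy*
$$\hat Q_t(B)\le c\big(P_0(B)+\xi_t/t\big),\qquad P_0(B)\le c\big(\hat Q_t(B)+\xi_t/t\big).$$

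*(iii) Under (5), if $t$ is a power of two, every tape of arm $k\ne0$ satisfies $rP_k(B_{k,t})\le c\big(r\hat Q_r(B_{k,t})+\xi_t\big)$ for all $r\ge1$.*

*Proof.* Fix $x\ge1$ and put $\xi_t=x+\lambda_t$. Let $t\le2n$ range over powers of two, so that $\sum_te^{-\xi_t}\le2e^{-x}$.

For (i), the sub-Gaussian maximal inequality keeps all centered sums up to $t$ within $\sqrt{2t\xi_t}$, except with probability $2e^{-\xi_t}$.

For (ii), the quantile transform reduces the claim to the uniform law. A binomial variable $V$ with mean $w$ satisfies
$$\mathbb P(V\ge3w+\xi_t)+\mathbb P(V\le w/2-\xi_t)\le2e^{-w/8-\xi_t},$$
by Markov's inequality for $e^V$ and $e^{-V}$. Sum this bound over the half-lines for which $w=tP_0(B)\in\{1,2,4,\dots,t\}$.

For (iii), let $B=B_{k,t}$. The process $\exp\big(rP_k(B)/2-r\hat Q_r(B)\big)$ is a supermartingale in $r$, so it exceeds $e^{\xi_t}$ with probability at most $e^{-\xi_t}$.

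The total failure probability is $O(NKe^{-x})$. The remaining cases of (i) and (ii) follow by rounding $t$ and $P_0(B)$ to powers of two, since counts are monotone in both. Let $Y$ be the least $x\ge1$ for which (i)–(iii) hold. □

*Proof of Theorem 5.* Put $\theta=2+\log(cNK)$ and
$$\Gamma=\max\{2cK\sqrt{2\theta},\ 10c^2\theta,\ 4N,\ 64/\Delta^2\}.$$
Fix a run. On $[1,n]$, the functions $t\xi_t$ and $t\lambda_t$ increase, while $\xi_t/t$ and $\lambda_t/t$ decrease. By (i), a record prefix with $t_k$ entries from arm $k$ satisfies
$$\Big|\hat\mu_j(t)-\mu_0+\frac1t\sum_{k\ne0}t_k\Delta_k\Big|\le cK\sqrt{\xi_t/t}.\tag{6}$$
Call $t$ *safe* if $Y\le\theta\lambda_t$. Safe lengths form an initial segment. They satisfy $\xi_t\le2\theta\lambda_t$, so the right side of (6) is at most $\frac\Gamma2\sqrt{\lambda_t/t}$.

We first show by induction that no honest machine $i$ is excluded at a safe length $s$. It passes the mean test by (6). For the count test, consider a prefix of length $t\le s$ of record $j$. If $t>h$, machine $j$ passed the mean test against an honest machine at length $t-h$. In all cases, the prefix therefore has at most $h+2\Gamma\sqrt{t\lambda_t}/\Delta$ suboptimal entries.

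If this bound exceeds $t/2$, then $t<4h$ or $t<64\Gamma^2\lambda_t/\Delta^2$. Then $\Gamma^3\lambda_t/t>1$ and the test cannot fail. Otherwise $t_0\ge t/2$, and (ii) gives $P_0(B)\le c(2\hat P_{j,t}(B)+4\xi_t/t)$. Applying (ii) to machine $i$ yields
$$\hat P_{i,s}(B)\le c\big(P_0(B)+\xi_t/t\big)\le10c^2\theta\big(\hat P_{j,t}(B)+\lambda_t/t\big),$$
so $i$ passes.

We next bound the cost of the run. Suppose that a machine $i$ survives the round of length $s$, with $s_k$ pulls of arm $k$. Let $t$ be the length of an honest record $j$ at that time. Either $t=s$ or $t$ is unsafe. In both cases $s/t\le e^{Y/2}$, and hence $\xi_t\le3Y\lambda_s$. The mean test and (6) give
$$s-s_0=O\big(s\sqrt{\xi_t/t}\big)=O\big(Ye^{Y/2}\lambda_s\sqrt s\big).$$
Under (5), take $B=B_{k,t'}$, where $t'\in(t/2,t]$ is a power of two. By (ii), $\hat P_{j,t}(B)=O(\xi_t/t)$, and the count test gives the same bound for $\hat P_{i,s}(B)$. By (iii), $s_kP_k(B)=O(s\xi_t/t)$, so
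$$s_k=O\big(Ye^{Y/2}\lambda_ss^\alpha\big).$$

Now $\mathbb E[Ye^{Y/2}]=O(1)$, and $\max_{s\le n}\lambda_ss^a=O(n^a)$ for each $a>0$. Each machine makes at most $h$ further pulls in the run. The cost of a run is thus bounded by a function of $Y$ with mean $O(\sqrt n)$, or $O(n^\alpha)$ under (5).

A restart requires the exclusion of an honest machine, and hence $Y>\theta$. This has probability at most $1/2$. Since the variables $Y$ of different runs are independent, summing over runs at most doubles the bound. □

## IV. Regret Lower Bounds

### A. Known Reward Laws

**Theorem 7.** *Let $c_N=2^{-12}N^{-5}$. For all laws, all $n$, and every policy, there are a set $\mathcal I_h$ and a defect law for the other machines such that*
$$\mathbb P\big(C_n\ge c_N\beta(n)\big)\ge\frac1{2N}.$$
*Together with Theorem 3, this gives $R_n^*=\Theta(\beta(n))$ for fixed laws.*

*Proof.* Write $b=\beta(n)=\beta_k(n)$. Suppose first that $c_Nb\le1$. Some machine is selected at time $1$ with probability at least $1/N$. Leave it out of $\mathcal I_h$ and let the defects be uniform on $\mathcal K$. It then pulls a suboptimal arm with conditional probability at least $1/2$, which proves the claim.

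Now suppose that $c_Nb>1$. Put $\kappa=1/(64N^3)$, so that $\kappa b>64N^2$, and let
$$\epsilon=\kappa b/n\le1,\qquad\delta=\epsilon/(1+\epsilon).$$
Let $\mathbb P^\circ$ be the law of the interaction when no command is altered. Some machine $i$ is selected at least $n/N$ times with $\mathbb P^\circ$-probability at least $1/N$. Choose $\mathcal I_h$ not containing $i$.

At each selection, a malfunctioning machine tosses an independent coin with success probability $\delta$. Under the defective attack $\mathbb P$, a success adds $k$ to the command. Under an auxiliary attack $\mathbb P'$, it does so only when the command is $0$.

Under $\mathbb P'$, a malfunctioning machine answers command $0$ with density $q=(p_0+\epsilon p_k)/(1+\epsilon)$. Let $\rho=\int\sqrt{p_0q}$. The squared $L^2$ distance from $\sqrt{p_0}$ to the line spanned by $\sqrt q$ is $1-\rho^2$. By Lemma 2(b),
$$1-\rho^2\le\int\big(\sqrt{p_0+\epsilon p_k}-\sqrt{p_0}\big)^2\le\frac{G_k(n,\kappa b)}n\le\frac\kappa n.$$
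For each of the $hn$ rewards, the conditional laws under $\mathbb P^\circ$ and $\mathbb P'$ have Hellinger affinity at least $\rho$. Integrating backwards in time, the laws of the observed transcript have affinity at least $\rho^{hn}$. Their total variation distance is therefore at most
$$\sqrt{1-\rho^{2hn}}\le\sqrt{h\kappa}\le\frac1{8N}.$$

The number of successes among the first $\lceil n/N\rceil$ coins of machine $i$ has mean at least $\kappa b/(2N)\ge32N$. By Chebyshev's inequality, it is at least $M=\lceil\kappa b/(4N)\rceil$, except with probability at most $1/(8N)$. Under $\mathbb P'$, every success comes with a suboptimal pull, whatever the command. Hence $\mathbb P'(C_n\ge M)\ge3/(4N)$.

Couple $\mathbb P$ and $\mathbb P'$ using the same randomness, ordering simultaneous pulls by machine index. They agree through the $M$th suboptimal pull unless one of the first $M$ nonzero commands meets a successful coin. By Lemma 2(a), this has probability at most
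$$M\delta\le\kappa^2b^2/n\le4\kappa^2\le\frac1{4N}.$$
Thus $\mathbb P(C_n\ge M)\ge1/(2N)$, and $M\ge c_Nb$. □

### B. Unknown Reward Laws

The agent might hope to avoid the factor $d$ in Theorem 4 by pulling suboptimal arms on purpose, to learn what corruptions look like. The next theorem shows that this fails in general. It hides the distinguishing set in a random polynomial, as in Shamir's secret sharing [14].

**Theorem 8.** *Let $K=2$, $d\ge2$, $b\ge1$, and $n\ge1$. There are a class $\mathcal V$ of VC dimension at most $d$ and a finite family of $\mathcal V$-regular instances, with rewards in $[0,1]$, $\Delta_1\ge2/5$, and $\beta(n)\le2b$, with the following property. Every policy, even one that knows the family, suffers*
$$R_n\ge\frac{c_N}{20N}\min\{db,\sqrt n\}$$
*on some member.*

Theorems 4 and 5 match this bound within a factor $O(\log n)$. Taking $b=1$ and $d\ge\sqrt n$ shows that knowledge of the laws can make the difference between bounded regret and regret of order $\sqrt n$.

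*Proof.* Take a prime $q\ge8Nn$, and identify $\mathcal Y=\mathbb F_q^2$ with a subset of $[0,1/10]$. Let $U$ be uniform on $\mathcal Y$. For a polynomial $g$ over $\mathbb F_q$ of degree at most $d-2$, let $U_g$ be uniform on its graph $B_g$. With $\delta_1$ the point mass at $1$, the instance indexed by $g$ is
$$P_0=\tfrac12\delta_1+\tfrac12U,\qquad P_1=(1-1/b)U+U_g/b.$$
Its gap is at least $2/5$. Since $nP_0(B_g)\le1$ and $2bP_1(B_g)\ge2$, inequality (1) gives $\beta(n)\le2b$.

Let $\mathcal V$ consist of $\emptyset$, $\mathcal Y$, and the graphs $B_g$. All these instances are $\mathcal V$-regular. If $\mathcal V$ shattered $d+1$ points, two distinct subsets of size $d$ would be cut out by graphs sharing $d-1$ points. Such graphs coincide, so the VC dimension is at most $d$.

Run the policy on the auxiliary instance $(P_0,U)$. Its budget is at least $\sqrt{n/2}$, because there $G_1(n,x)\le2x^2/n$. Put $M=\lceil c_N\min\{db,\sqrt n\}/2\rceil$. Theorem 7 provides an honest set and a defect law for which $\mathbb P(C_n\ge M)\ge1/(2N)$. Keep both fixed.

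Let all machines read their arm-$1$ rewards from one common tape. The event $\{C_n\ge M\}$ depends on this tape only through its first $M-1$ entries. For a uniformly random $g$, each entry can be generated as follows. Draw a uniform abscissa $x$ and mark it with probability $1/b$. Use the ordinate $g(x)$ if it is marked, and an independent uniform ordinate otherwise.

If the abscissae are distinct and at most $d-1$ entries are marked, the ordinates are conditionally independent and uniform. The total variation distance between the law of these entries and $U^{\otimes(M-1)}$ is therefore at most
$$\frac{M-1}{bd}+\frac{(M-1)^2}q\le c_N+\frac nq\le\frac1{4N}.$$
Hence some $g$ has $\mathbb P(C_n\ge M)\ge1/(4N)$, and its regret is at least $M/(10N)$. □

### C. Attainable Growth Rates

**Theorem 9.** *Fix $N$, $h$, and the reward laws.*

*(a) If $\chi^2(P_k\|P_0)<\infty$ for some $k\ne0$, then $R_n^*=\Theta(\sqrt n)$. Otherwise $R_n^*=o(\sqrt n)$.*

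*(b) $R_n^*$ is bounded if and only if no $P_k$, $k\ne0$, is absolutely continuous with respect to $P_0$.*

*(c) $R_n^*\asymp\varphi(n)$ for some positive nondecreasing $\varphi$ with $\varphi(n)/\sqrt n$ nonincreasing. Conversely, every such $\varphi$ arises from two fixed laws on $[0,1]$.*

*Proof.* We use $R_n^*\asymp\beta(n)$. For fixed $x>0$, as $n\to\infty$,
$$G_k(n,x\sqrt n)\uparrow x^2\big(1+\chi^2(P_k\|P_0)\big),\qquad G_k(n,x)\downarrow xP_k(p_0=0).$$
These limits prove (a) and (b). The first claim of (c) is Lemma 2(a).

For the converse, two distinct point masses realize bounded $\varphi$. Suppose that $\varphi$ is unbounded, normalize $\varphi(1)=1$, and put $\omega(n)=\varphi(n)/\sqrt n$. We use a standard discretization from interpolation theory [15]. Let $n_0=1$, and let $n_{j+1}$ be the least $n>n_j$ such that
$$\varphi(n)\ge2\varphi(n_j)\quad\text{and}\quad\omega(n)\le\omega(n_j)/2,\tag{7}$$
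stopping if there is none. Then $n_{j+1}\ge16n_j$.

Give the point $2^{-j-2}$ mass $1/(4n_j)$ under $P_0$ and mass $z/\varphi(n_j)$ under $P_1$, where $z\in[1/2,1]$ normalizes $P_1$. Put the remaining mass of $P_0$ at $1$. Then $\mu_0\ge11/15$, $\mu_1\le1/4$, and
$$G_1(n,\varphi(n))\asymp\sum_j\min\Big\{\frac{\varphi(n)}{\varphi(n_j)},\frac{\omega(n)^2}{\omega(n_j)^2}\Big\}.$$
Let $J$ be the last index with $n_J\le n$. The $j$th term is at most $4^{j-J}$ for $j\le J$ and at most $2^{J+1-j}$ for $j>J$, so the sum is bounded above.

If $\omega(n)>\omega(n_J)/2$, the $J$th term is at least $1/4$. Otherwise the second condition of (7), with $j=J$, holds from $n$ onwards. Then $n_{J+1}$ exists, and the first condition fails at $n_{J+1}-1$. Hence
$$\varphi(n_{J+1})\le\sqrt2\,\varphi(n_{J+1}-1)\le3\varphi(n),$$
and the term $J+1$ is at least $1/3$. Thus $G_1(n,\varphi(n))\asymp1$, and Lemma 2(b) gives $\beta(n)\asymp\varphi(n)$. □

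To evaluate the budget for specific laws, let $\ell_k=p_k/p_0$. Within a factor of two,
$$G_k(n,b)\asymp b\,\mathbb E_k\min\{1,b\ell_k/n\}=\frac{b^2}n\int_0^{n/b}P_k(\ell_k>x)\,dx.\tag{8}$$

**Example 10** (Power laws)**.** Let $P_k([0,x])=x^{a_k}$ on $[0,1]$, with $a_0>a_1>\dots>a_{K-1}>0$. Then $P_k(\ell_k>x)\asymp x^{-a_k/(a_0-a_k)}$ for large $x$. By (8) and Lemma 2(b),
$$R_n^*\asymp\begin{cases}n^{a_1/a_0}&\text{if }a_1<a_0/2,\\\sqrt{n/\log n}&\text{if }a_1=a_0/2,\\\sqrt n&\text{if }a_1>a_0/2.\end{cases}$$
In the first case, (5) holds with $\alpha=a_1/a_0$ and $B_{k,t}=(-\infty,t^{-1/a_0}]$. Algorithm 3 is therefore optimal up to a constant whenever $a_1\ne a_0/2$, without knowing the parameters or the family.

**Example 11** (Gaussian sensors)**.** Let $P_k=\mathcal N(\mu_k,\sigma_k^2)$ with $0<\sigma_k\le1$, and put $r_k=\sigma_k^2/\sigma_0^2$. If $r_k<2$, the $\chi^2$-divergence is finite. If $r_k\ge2$, then under $P_k$ we have $\log\ell_k=\frac12(r_k-1)\zeta^2+O(1+|\zeta|)$ with $\zeta$ standard normal. Hence $P_k(\ell_k>x)=x^{-1/(r_k-1)+o(1)}$, and (8) gives
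$$R_n^*=n^{\alpha+o(1)},\qquad\alpha=\min\Big\{\frac12,\ \max_{k\ne0}\frac{\sigma_0^2}{\sigma_k^2}\Big\}.$$
Algorithm 2 attains this exponent without knowing the means or the variances.

**Remark 2** (Scope)**.** *Bernoulli arms with $\mu_0<1$ have finite $\chi^2$-divergence, so the order $\sqrt n$ in [1] is exact for them. For $\mu_0=1$, $R_n^*$ is bounded. We have not optimized the dependence on $N$ and $K$, and a factor $\log n$ remains between Theorems 4 and 8.*

## References

[1] M.-C. Chang and M. R. Bloch, "Distributed stochastic bandits with corrupted and defective input commands."

[2] T. Lykouris, V. Mirrokni, and R. Paes Leme, "Stochastic bandits robust to adversarial corruptions," in *Proc. STOC*, 2018.

[3] A. Gupta, T. Koren, and K. Talwar, "Better algorithms for stochastic bandits with adversarial corruptions," in *Proc. COLT*, 2019.

[4] G. Liu and L. Lai, "Action-manipulation attacks against stochastic bandits: Attacks and defense," *IEEE Trans. Signal Process.*, vol. 68, 2020.

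[5] F. Ghaffari, X. Wang, J. Zuo, and M. Hajiesmaili, "Multi-agent stochastic bandits robust to adversarial corruptions," arXiv:2411.08167, 2024.

[6] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, vol. 39, 2014.

[7] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[8] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[9] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, 2004.

[10] T. T. Cai, X. J. Jeng, and J. Jin, "Optimal detection of heterogeneous and heteroscedastic mixtures," *J. R. Stat. Soc. B*, vol. 73, 2011.

[11] T. T. Cai and Y. Wu, "Optimal detection of sparse mixtures against a given null distribution," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

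[12] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.

[13] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.

[14] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

[15] Yu. A. Brudnyi and N. Ya. Krugljak, *Interpolation Functors and Interpolation Spaces*, vol. I. North-Holland, 1991.
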